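\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{K}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\sfT}{{\sf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\itr}{{\rm int}}
\newcommand{\tr}{{\rm tr}}

\title{A short proof of monotonicity for symmetric-cone multiplicative updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a non-negative matrix $X$ and a symmetric cone $\cc$, the symmetric-cone multiplicative update (SCMU) algorithm of Soh and Varvitsiotis searches for $a_i,b_j\in\cc$ with $X_{ij}\approx\la a_i,b_j\ra$. Their main theorem is an operator inequality, which implies that no update increases the squared loss. Its proof relies on a Jordan-algebraic version of Lieb's concavity theorem. In this paper, we prove the same inequality in a few lines, for all symmetric cones at once. The quotient of its two sides maps $\cc$ into itself and fixes the current iterate, which is an interior point. Such a map has no eigenvalue larger than one, and this is exactly what the inequality asserts. The proof needs no concavity theorem, no trace inequality, and no decomposition into simple cones.
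\end{abstract}

\section{Introduction}

A convex set is often easier to optimize over once it is written as a projection of an affine slice of a well-understood cone $\cc$. For polytopes, the work of Yannakakis~\cite{yannakakis} and of Gouveia, Parrilo, and Thomas~\cite{lifts} turns the search for such a description into a factorization problem for the slack matrix. Here, a \emph{cone factorization} of $X\in\R^{m\times n}_+$ consists of $a_1,\ldots,a_m\in\cc$ and $b_1,\ldots,b_n\in\cc^*$ such that $X_{ij}=\la a_i,b_j\ra$ for all $i,j$. The cones underlying linear, second-order cone, and semidefinite programming are all \emph{symmetric}, and these are the cones we consider.

\paragraph{Computing cone factorizations.}
For the non-negative orthant, a standard method is the multiplicative update of Lee and Seung~\cite{LS00}, who proved its monotonicity by an entrywise sum-of-squares computation. Soh and Varvitsiotis extended the method to the positive semidefinite (PSD) cone in~\cite{YSV}, and to all symmetric cones in~\cite{SV}, where it is called the SCMU algorithm. The main theorem of the latter work~\cite[Theorem~4.1]{SV} states that
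\begin{equation}\label{intro}
\ca^\sfT\ca\preceq P(b^{-1}\#\ca^\sfT\ca b)\quad\text{for all } a_1,\ldots,a_m,b\in\itr(\cc),
\end{equation}
where $\ca y=(\la a_i,y\ra)_{i=1}^m$, $P$ is the quadratic representation, and $\#$ is the geometric mean.\footnote{All numbering and all comparisons refer to the August 2021 arXiv version of~\cite{SV}. We have not consulted the full text of the journal version.}

The proof in~\cite{SV}, which is the only earlier one we know of, first restricts to simple cones and moves $b$ to the identity by a change of variables. It then bounds each rank-one summand of $\ca^\sfT\ca$ by a trace inequality. These bounds are added up using Faybusovich's extension~\cite{Fay} of Lieb's concavity theorem~\cite{Lieb} to Euclidean Jordan algebras. A last step treats direct sums. The analysis of the PSD case in~\cite{YSV} also rests on Lieb's theorem.

\paragraph{Contributions.}
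We prove \eqref{intro} without any of these steps. Write $T$ and $D$ for its left and right sides. The algorithm chooses $D$ to be an automorphism of $\cc$ with $Db=Tb$. Hence $D^{-1}T$ maps $\cc$ into itself and fixes the interior point $b$. If $D^{-1}T$ had an eigenvalue larger than one, its powers would push a small perturbation of $b$ out of the cone. So there is no such eigenvalue, and $T\preceq D$. The only facts about Jordan algebras that we use are those already needed to derive the algorithm.

The eigenvalue bound is classical. In the Perron--Frobenius theory of cones, which goes back to Krein and Rutman~\cite{KR}, it is the statement that an interior eigenvector of a cone-preserving map belongs to the spectral radius; see~\cite[Chapter~1]{BP}. We prove the case we need in full. In the Jordan-algebraic literature, the closest result we know is due to Gowda~\cite[Remark~2]{gowda}, who bounds the norms of cone-preserving maps by interpolation. For the trace inner product, his bound gives the case $D=I$, $b=e$ of Lemma~\ref{key} below. The algorithm, the auxiliary function, and the statement \eqref{intro} are due to Soh and Varvitsiotis. Our contribution is the observation that their choice of $D$ makes \eqref{intro} an instance of this elementary bound.

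\paragraph{Paper Organization.}
Section~\ref{sec:eja} lists the standard facts we use, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:proof} contains the proof, followed by its consequences and a comparison with the original argument.

\section{Euclidean Jordan Algebras and Symmetric Cones}\label{sec:eja}

The material in this section is standard, and our reference is~\cite[Chapters~II and~III]{FK}.

\medskip
\noindent{\bf Euclidean Jordan algebras.}
A \emph{Euclidean Jordan algebra} (EJA) is a finite-dimensional real inner product space $\cj\neq\{0\}$ with a commutative bilinear product $\circ$ and an identity $e$, such that
$$y^2\circ(y\circ z)=y\circ(y^2\circ z)\quad\text{and}\quad\la w\circ y,z\ra=\la y,w\circ z\ra\quad\text{for all }w,y,z\in\cj.$$
An inner product with the second property is called \emph{associative}. The trace inner product $\tr(y\circ z)$ is one example, and we allow any other. Norms, gradients, and adjoints (denoted by $\sfT$) are taken with respect to $\la\cdot,\cdot\ra$ on $\cj$ and the standard inner product on $\R^m$. For self-adjoint operators, $T\preceq D$ means that $D-T$ is positive semidefinite, and $D\succ0$ means that $D$ is positive definite.

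\medskip
\noindent{\bf Cone of squares and symmetric cones.}
A closed convex cone is \emph{symmetric} if it is self-dual and its linear automorphisms act transitively on its interior. The symmetric cones are exactly the cones of squares $\cc=\{y^2:y\in\cj\}$ of EJAs~\cite[Theorems~III.2.1 and~III.3.1]{FK}. By self-duality,
\begin{equation}\label{acute}
\la y,z\ra\ge0\quad\text{for all }y,z\in\cc,
\end{equation}
and $\itr(\cc)$ consists of those $y$ for which $\la y,z\ra>0$ for all nonzero $z\in\cc$. Each $y\in\itr(\cc)$ has powers $y^{-1},y^{1/2},y^{-1/2}\in\itr(\cc)$.

\medskip
\noindent{\bf The quadratic representation.}
For $w\in\cj$, the self-adjoint operator $P(w)$ is given by $P(w)y=2w\circ(w\circ y)-w^2\circ y$. For $w\in\itr(\cc)$ and $s\in\cj$, we have
\begin{gather}
P(w)\succ0,\qquad P(w)\cc=\cc,\label{aut}\\
P(s)e=s^2,\qquad P(w)^{-1}=P(w^{-1}),\qquad P(P(w)s)=P(w)P(s)P(w).\label{ids}
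\end{gather}

\medskip
\noindent{\bf The geometric mean.}
For $y,z\in\itr(\cc)$, set $y\#z=P(y^{1/2})(P(y^{-1/2})z)^{1/2}$. This element lies in $\itr(\cc)$ by \eqref{aut}, and it has the scaling property
\begin{equation}\label{scaling}
P(y^{-1}\#z)\,y=z.
\end{equation}
Indeed, let $Q=P(y^{-1/2})$ and $s=(Q^{-1}z)^{1/2}$. By \eqref{ids}, we have $y^{-1}\#z=Qs$ and $Qy=e$, and so $P(Qs)y=QP(s)Qy=Qs^2=z$.

\section{The Symmetric-cone Multiplicative Update Algorithm}\label{sec:alg}

The SCMU algorithm~\cite{SV} aims to minimize $\sum_{i,j}(X_{ij}-\la a_i,b_j\ra)^2$ by updating the $a_i$'s and the $b_j$'s in turn. The two families play the same role, so we fix $a_1,\ldots,a_m\in\itr(\cc)$ and write
$$\ca y=(\la a_1,y\ra,\ldots,\la a_m,y\ra)^\sfT,\qquad \ca^\sfT x=\sum_{i=1}^m x_ia_i.$$
Each column $x$ of $X$ then gives a separate problem, namely to minimize $f(b)=\frac12\|\ca b-x\|_2^2$ over~$\cc$.

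Let $b_k\in\itr(\cc)$ be the current iterate. The vector $\ca^\sfT\ca b_k=\sum_i\la a_i,b_k\ra a_i$ is a positive combination of interior points, so it is interior. Thus we may define
\begin{equation}\label{defw}
w=b_k^{-1}\#\ca^\sfT\ca b_k\in\itr(\cc),\quad\text{and by \eqref{scaling},}\quad P(w)b_k=\ca^\sfT\ca b_k.
\end{equation}
Following the majorization-minimization approach, one replaces $f$ by the strictly convex quadratic
\begin{equation}\label{defu}
u_{b_k}(b)=f(b_k)+\la b-b_k,\nabla f(b_k)\ra+\tfrac12\la b-b_k,P(w)(b-b_k)\ra.
\end{equation}
Since $\nabla f(b_k)=\ca^\sfT\ca b_k-\ca^\sfT x$, equation \eqref{defw} gives $\nabla u_{b_k}(b)=P(w)b-\ca^\sfT x$. The minimizer of $u_{b_k}$ is therefore
\begin{equation}\label{update}
b_{k+1}=P(w)^{-1}\ca^\sfT x,
\end{equation}
which is the SCMU update. What has to be proved is that $u_{b_k}$ lies above $f$.

\section{Performance Guarantees of the SCMU Algorithm}\label{sec:proof}

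\begin{theorem}[{Soh and Varvitsiotis~\cite[Theorem~4.1]{SV}}]\label{main}
Let $\cc\subseteq\cj$ be a symmetric cone, let $a_1,\ldots,a_m,b_k\in\itr(\cc)$, and let $x\in\R^m$. With $\ca$, $f$, and $u_{b_k}$ as in Section~\ref{sec:alg},
\begin{equation}\label{ineq}
\ca^\sfT\ca\preceq P(b_k^{-1}\#\ca^\sfT\ca b_k).
\end{equation}
Consequently, $f(b)\le u_{b_k}(b)$ for all $b\in\cj$.
\end{theorem}

\begin{proof}
Let $T=\ca^\sfT\ca$ and $D=P(w)$, with $w$ as in \eqref{defw}. For $y\in\cc$, we have $Ty=\sum_i\la a_i,y\ra a_i\in\cc$ by \eqref{acute}. By \eqref{aut}, $D\succ0$ and $D^{-1}\cc=\cc$. Thus $D^{-1}T$ maps $\cc$ into itself, and it fixes $b_k$ by \eqref{defw}. Lemma~\ref{key} below gives $T\preceq D$, which is \eqref{ineq}. Lastly, $f$ is quadratic with Hessian $T$, so
\[
u_{b_k}(b)-f(b)=\tfrac12\la b-b_k,(D-T)(b-b_k)\ra\ge0.\qedhere
\]
\end{proof}

It remains to prove the lemma, which does not involve the Jordan product.

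\begin{lemma}\label{key}
Let $\cc$ be a self-dual cone in a finite-dimensional real inner product space, and let $T,D$ be self-adjoint operators with $D\succ0$. If $M=D^{-1}T$ maps $\cc$ into itself and fixes a point $b\in\itr(\cc)$, then $T\preceq D$.
\end{lemma}

\begin{proof}
The claim is equivalent to $D^{-1/2}TD^{-1/2}\preceq I$. This self-adjoint operator equals $D^{1/2}MD^{-1/2}$, so it suffices to show that every real eigenvalue $\lambda$ of $M$ is at most one.

Let $Mv=\lambda v$ with $v\ne0$. As $b$ is interior, we can scale $v$ so that $b\pm v\in\cc$. Then $b\pm\lambda^\ell v=M^\ell(b\pm v)\in\cc$ for every $\ell\ge1$, and self-duality gives
$$0\le\la b+\lambda^\ell v,\;b-\lambda^\ell v\ra=\|b\|^2-\lambda^{2\ell}\|v\|^2.$$
Letting $\ell\to\infty$ shows that $|\lambda|\le1$.
\end{proof}

This completes the proof of Theorem~\ref{main}. The statement also covers the convention in which $\ca$ is defined by the trace inner product while adjoints are taken in another associative inner product, such as the standard one for the second-order cone. In that case each functional $\tr(a_i\circ\cdot\,)$ is positive on $\cc\setminus\{0\}$, so it equals $\la a_i',\cdot\ra$ for some $a_i'\in\itr(\cc)$, and we apply the theorem to the~$a_i'$.

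The guarantees for the algorithm now follow as they do in~\cite{SV}.

\begin{corollary}\label{descent}
In the setting of Theorem~\ref{main}, let $x\in\R^m_+$ be nonzero. Then the update \eqref{update} satisfies $b_{k+1}\in\itr(\cc)$ and $f(b_{k+1})\le f(b_k)$. Moreover, $b_{k+1}=b_k$ if and only if $\nabla f(b_k)=0$.
\end{corollary}

\begin{proof}
The vector $\ca^\sfT x=\sum_ix_ia_i$ is interior, and hence so is $b_{k+1}$, by \eqref{aut}. As $b_{k+1}$ minimizes $u_{b_k}$, Theorem~\ref{main} gives $f(b_{k+1})\le u_{b_k}(b_{k+1})\le u_{b_k}(b_k)=f(b_k)$. Finally, \eqref{defw} and \eqref{update} show that $\nabla f(b_k)=P(w)(b_k-b_{k+1})$.
\end{proof}

\subsection{Two special cases}

For $\cc=\R^d_+$, the matrix $T$ is entrywise non-negative, and $D$ is diagonal with entries $(Tb_k)_p/(b_k)_p$. Conjugating $M$ by ${\rm diag}(b_k)$ produces a stochastic matrix. Thus our proof reduces the inequality of Lee and Seung~\cite{LS00} to the familiar fact that a stochastic matrix has spectral radius one.

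For the PSD cone, the proof can be read without any Jordan algebra. Let $A_1,\ldots,A_m,B$ be positive definite matrices, and let $W$ be the positive definite solution of $WBW=\sum_i\tr(A_iB)A_i$. Then $D(Z)=WZW$, and
$$M(Z)=\sum_{i=1}^m\tr(A_iZ)\,W^{-1}A_iW^{-1}.$$
This map sends PSD matrices to PSD matrices and fixes $B$. By Lemma~\ref{key}, every symmetric matrix $Z$ satisfies $\sum_i\tr(A_iZ)^2\le\tr(ZWZW)$, which is the main technical step of~\cite{YSV}.

\subsection{Comparison with the original proof}

\paragraph{The two lemmas.}
With the trace inner product, Lemmas~4.2 and~4.3 of~\cite{SV} state that
$$P(a_1^{1/2})+P(a_2^{1/2})\preceq P\big((a_1+a_2)^{1/2}\big)\qquad\text{and}\qquad\la a,y\ra^2\le\tr(a)\,\la y,P(a^{1/2})y\ra,$$
for all $a,a_1,a_2\in\itr(\cc)$ and $y\in\cj$. The first is where Lieb's theorem enters. We have used neither, and in fact both follow from Lemma~\ref{key} with $b=e$. For the first, take $T$ and $D$ to be its two sides, so that $Te=a_1+a_2=De$. For the second, take $Ty=\la a,y\ra a$ and $D=\tr(a)P(a^{1/2})$, so that $Te=\tr(a)a=De$. In each case $D\succ0$, and both $T$ and $D^{-1}$ map $\cc$ into itself, by \eqref{acute} and \eqref{aut}.

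\paragraph{Direct sums.}
To pass from simple cones to their direct sums, the proof in~\cite{SV} asserts that $\ca^\sfT\ca$ splits along the simple blocks. This is not so: for $\cc=\R_+\oplus\R_+$, $m=1$, and $a_1=(1,1)$, the operator $\ca^\sfT\ca$ is the all-ones matrix. The step can be repaired, since the two lemmas above hold in every EJA. In our proof the question does not arise, because $\cc$ is never decomposed.

\end{document}
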